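\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Exact asymptotics of the shortest confidence interval in sparse regression for a fixed restricted isometry matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De-biased LASSO estimators give confidence intervals for the components of a $k$-sparse vector in $\R^N$ from $M<N$ noisy linear measurements. If coverage is averaged over a random measurement matrix, the width can remain bounded far beyond $k=\sqrt N$. We ask how short a fixed-width interval can be if it must be valid for the matrix actually used and for every $k$-sparse signal. The noise is Gaussian, and its variance and $k$ are known. For well-conditioned restricted isometry matrices, which include typical samples from well-conditioned rotationally invariant ensembles with $M/N\to\gamma\in(0,1)$, we find the optimal width together with its leading constant. In these ensembles the oracle width is attained whenever $k=o(\sqrt N)$. For $\sqrt N\ll k\ll N/\ln^7N$, the optimal half-width in noise units is asymptotic to $\kappa(\gamma)k/\sqrt{\Theta N\ln(k^2/N)}$. Here $\kappa$ is explicit, and $\Theta\in[1,4/\pi]$ is the value of an extremal problem for entire functions. The optimum is attained by a nonlinear correction of the de-biased LASSO. At linear sparsity we prove only the lower bound, which diverges as $\sqrt{N/\ln N}$.
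\end{abstract}

\tableofcontents

\section{Introduction}

Sparse regression recovers a long vector from a small number of measurements. In many applications a reconstruction alone is not enough, and each component needs an error bar.

Consider the linear measurement model
\begin{equation}\label{eq:model}
y=Ax+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_M),
\end{equation}
where $A\in\R^{M\times N}$ and $x\in\R^N$ has at most $k$ non-zero components. The LASSO \cite{T} estimates $x$ by a minimizer of $\frac12\|y-Ax\|_2^2+\lambda\|x\|_1$. Confidence intervals are obtained by de-biasing this estimator, that is, by adding a linear function of its residual.

Such intervals come with two kinds of guarantee. The first holds for a fixed matrix. When $M$ is proportional to $N$, it requires $k=o(\sqrt N/\ln N)$ \cite{ZZ,GBRD,JM}. The second averages over the matrix as well as the noise. Takahashi and Kabashima \cite{TK} adopted the second point of view, and used the replica method to derive intervals of bounded width for rotationally invariant matrices when $k$ is proportional to $N$. An experimenter, however, has one matrix, and the signal need not be independent of it. This raises the question of the best guarantee of the first kind that any method can give.

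In this study we answer this question, including the leading constant, outside a critical window at $k\asymp\sqrt N$ and up to nearly linear sparsity. Let $A$ be a typical sample from a rotationally invariant ensemble whose non-zero singular values are bounded above and below. Let $M/N\to\gamma\in(0,1)$ and $a^2=N^{-1}\operatorname{Tr}A^\top A$. We prove that the smallest half-width of a fixed-width interval with significance $\alpha<1/2$ is
\begin{equation}\label{eq:intro}
(1+o(1))\,\frac{\sigma}{a}\times
\begin{cases}
\Phi^{-1}(1-\alpha/2), & k\ll\sqrt N,\\[2mm]
\dfrac{\kappa(\gamma)\,k}{\sqrt{\Theta\,N\ln(k^2/N)}}, & \sqrt N\ll k\ll N/\ln^7N.
\end{cases}
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\kappa(\gamma)$ solves a scalar equation. The number $\Theta$ depends only on $\ln k/\ln N$. It tends to $4/\pi$ for $k=N^{1/2+o(1)}$ and to $1$ for $k=N^{1-o(1)}$.

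Formula (\ref{eq:intro}) has two consequences. First, the classical guarantee $O(1+k\ln N/\sqrt N)$ is not optimal. The threshold is $\sqrt N$ without a logarithm, and for $k=N^\beta$ with $1/2<\beta<1$ the width can be reduced by a factor of order $\ln^{3/2}N$. Second, above the threshold no scheme can make intervals of bounded width valid for all sparse signals once the matrix is fixed. The average over the matrix in \cite{TK} is therefore indispensable. We obtain (\ref{eq:intro}) from a deterministic theorem, which also applies to random discrete cosine transform (DCT) matrices.

Section \ref{sec:setting} formulates the problem and discusses earlier work. Section \ref{sec:main} states and proves the deterministic results. The scalar extremal problem on which they rest is analyzed in Appendix \ref{app}. Section \ref{sec:ens} treats matrix ensembles, and section \ref{sec:sum} summarizes the results.

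\section{Problem Setting}\label{sec:setting}

\subsection{Model specification}

Until section \ref{sec:ens}, $A$ is deterministic, its columns $a_1,\dots,a_N$ have unit length, and $\sigma=1$. This is only a normalization, because rescaling the components of $x$ preserves sparsity. Limits are taken as $N\to\infty$. The matrix, the index $j$ of interest and the integer $k\in[1,N]$ may depend on $N$.

We write $\|A\|$ for the operator norm and $e_j$ for the $j$-th coordinate vector. The symbols $Z,Z'$ denote independent standard normal variables, and $\phi$ is their density. Constants $C$ and $C_\eps$ may change from line to line.

The restricted isometry constants \cite{CT} are $\delta_n=\max_{|S|\le n}\|A_S^\top A_S-I\|$, where $A_S$ consists of the columns in $S$. For $K\ge1$, we call $A$ \emph{$K$-regular} if its non-zero singular values are at least $1/K$ and
\begin{equation}\label{eq:regular}
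\delta_n\le K\sqrt{\frac nN\ln\frac{eN}{n}}\qquad(n=1,\dots,N).
\end{equation}

\subsection{Uncertainty estimation for a fixed matrix}

Fix $\alpha\in(0,1/2)$. Our object of study is the optimal half-width
\begin{equation}\label{eq:r}
r_j(A,k)=\inf\Bigl\{r:\ \text{some estimator $T$ satisfies }\sup_{\|x\|_0\le k}\mathbb P_x(|T-x_j|>r)\le\alpha\Bigr\}.
\end{equation}
The estimator may use $A$, $k$, $\sigma$ and auxiliary randomness. The probability does not include an average over $A$.

The matrix will enter the answer through the value of a linear program and its dual:
\begin{equation}\label{eq:eta}
\eta_j=\min_{w\in\R^M}\|e_j-A^\top w\|_\infty=\max\{v_j:\ Av=0,\ \|v\|_1\le1\}.
\end{equation}

Several lines of research are close to this problem. Rigorous de-biasing results for random matrices in the proportional regime include \cite{BZ,LS}. Cai and Guo \cite{CG} showed that, for Gaussian rows with unknown covariance, the minimax expected length has order $1+k\ln N/\sqrt M$ in our units. Their theorem assumes $k\lesssim N^\beta$ with $\beta<1/2$, so for $M\propto N$ it covers only the phase of bounded width. They also obtained bounded length for $k\lesssim M/\ln N$ when $\sigma$ is known, the covariance is the identity, and coverage is averaged over $A$. General linear functionals are studied in \cite{XH}. For a fixed matrix and a \emph{convex} parameter set, optimal intervals are governed by a modulus of continuity \cite{D,AKK}. That theory does not apply to the set of sparse vectors.

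The closest result to ours is due to Kotekal and Gao \cite{KG}. They proved that the common mean of $M$ normal observations, $k$ of which have arbitrarily shifted means, has minimax error of order $k/(M\sqrt{\ln(ek^2/M)})$ for $\sqrt M<k\le M/4$. This is (\ref{eq:model}) for one particular matrix, whose kernel is one-dimensional. We treat general regular matrices and also find the constant.

We borrow several ideas. Fourier deconvolution for sparse normal means is used in \cite{CJ,CV,KG}, and sums of thresholded observations in \cite{CCT}. The duality between estimators and least favourable priors is developed in \cite{PW}, and splitting data by adding Gaussian noise appears in \cite{N}.

\section{An Extremal Function Approach}\label{sec:main}

\subsection{A scalar extremal problem and its statistical implications}

Let $0<L<\infty$ and $0<L'\le\infty$. Call an entire function $g$ \emph{$(L,L')$-admissible} if it is real on $\R$ and
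\begin{equation}\label{eq:adm}
|g(t)|\le1,\qquad |g(t+iu)|^2\le\exp\bigl(u^2+\min\{L+t^2,L'\}\bigr)\qquad(t,u\in\R).
\end{equation}
Let $\Omega(L,L')$ be the supremum of $g'(0)$ over admissible functions. It is non-decreasing in both arguments. The odd part of an admissible function is admissible, so we may restrict attention to odd $g$. Appendix \ref{app} proves the following.

\begin{lemma}\label{lem:scalar}
There is a continuous non-decreasing function $\Theta$ on $[1,\infty]$, with $\Theta(1)=1$ and $\Theta(\infty)=4/\pi$, such that
\[
\Omega(L,L')^2=\bigl(\Theta(L'/L)+o(1)\bigr)L
\]
as $L\to\infty$, uniformly in $L\le L'\le\infty$.
\end{lemma}

For $k>\sqrt N$ we put
\begin{equation}\label{eq:OmegaN}
L_0=\ln\frac{k^2}{N},\qquad L_1=\ln k,\qquad \Omega_N=\sqrt{\Theta(L_1/L_0)\,L_0}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $A$ have unit columns and be $K$-regular, where $K$ may depend on $N$.
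\begin{enumerate}
\item[(i)] If $K$ is bounded and $k=o(\sqrt N)$, then $r_j(A,k)\to\Phi^{-1}(1-\alpha/2)$.
\item[(ii)] If $k/\sqrt N\to\infty$ and $\ln K=o(L_0)$, then
\[
r_j(A,k)\ge(1-o(1))\,\frac{\eta_jk}{\Omega_N}.
\]
\item[(iii)] If the conditions of (ii) hold and $K^4k\ln^7N=o(N)$, then
\[
r_j(A,k)\le(1+o(1))\,\frac{\eta_jk}{\Omega_N}+O(K).
\]
\end{enumerate}
\end{theorem}

A lower bound of the same form holds without regularity. Let $P$ be the orthogonal projection onto $\ker A$.

\begin{theorem}\label{thm:any}
For arbitrary matrices with unit columns, if $k/\sqrt N\to\infty$, then
\[
r_j(A,k)\ge(1-o(1))\,\frac{\sqrt{\pi P_{jj}}}{2}\,\frac{k}{\sqrt{N\ln(\|A\|^2k^2/N)}}.
\]
\end{theorem}

If $M\le\gamma N$, then $\sum_jP_{jj}\ge(1-\gamma)N$. Hence at least $(1-\gamma)N/2$ indices have $P_{jj}\ge(1-\gamma)/2$. For fixed $\gamma<1$, no such matrix of bounded norm allows bounded widths at these indices once $k\gg\sqrt N$.

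The intuition is as follows. A vector $v\in\ker A$ is invisible in the data, but it is dense and so is not an allowed signal. However, a small shift $v_l$ of a normal variable can be imitated very accurately by a random jump that occurs with probability $\Omega_N|v_l|$. With $k$ non-zero components one can thus imitate a kernel vector of $\ell_1$ norm $k/\Omega_N$, and (\ref{eq:eta}) then gives the ambiguity $\eta_jk/\Omega_N$. Conversely, an admissible function with slope $\Omega_N$ detects small shifts, while each jump disturbs it by only $1/\Omega_N$ on the scale of the shift. The two growth conditions in (\ref{eq:adm}) control the variance contributed by the zero and the non-zero components.

The proofs use two standard facts.

\begin{lemma}\label{lem:tools}
Let $A$ have unit columns.
\begin{enumerate}
\item[(a)] If $\xi\sim\mathcal N(0,I_M)$ and $f_l\in L^2(\phi)$, then
$\Var\sum_lf_l(a_l^\top\xi)\le\|A\|^2\sum_l\Var f_l(Z)$.
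\item[(b)] If $A$ is $K$-regular and $N\ge64K^4$, then $\|A\|^2\le2K$ and
\begin{equation}\label{eq:kashin}
\|v\|_2\le2\|Av\|_2+32K^2\|v\|_1/\sqrt N\qquad(v\in\R^N).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $J=A^\top A$, and let $J^{\circ n}$ be its entrywise $n$-th power. Let $\hat f_n\in\R^N$ collect the $n$-th normalized Hermite coefficients of the $f_l$. The variance equals $\sum_{n\ge1}\hat f_n^\top J^{\circ n}\hat f_n$. By the Schur product theorem, $(\|J\|I-J)\circ J^{\circ(n-1)}$ is positive semidefinite. Hence $J^{\circ n}\preceq\|J\|I$.

(b) We have $\|A\|^2\le1+\delta_N\le2K$. Put $n=\lfloor N/(64K^4)\rfloor\ge N/(128K^4)$. Since $t\ln(e/t)\le2\sqrt t$ on $(0,1]$, we have $\delta_n\le1/2$. Split $v$ into blocks $v^{(0)},v^{(1)},\dots$ of $n$ components, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^{(i)}\|_2\le\|v\|_1/\sqrt n$, and
\[
\|v^{(0)}\|_2\le\sqrt2\|Av^{(0)}\|_2\le\sqrt2\|Av\|_2+\sqrt3\,\|v\|_1/\sqrt n.
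\]
Adding the two bounds gives (\ref{eq:kashin}).
\end{proof}

\subsection{Sparse signals that imitate a kernel vector}

\subsubsection{Construction of the priors}

\begin{lemma}\label{lem:prior}
For each $\eps\in(0,1/4)$ there is $C_\eps\ge e$ with the following property. Let $A$ have unit columns, let $V\ge1$, and put
\[
B=(1-\eps)^{-1}\,\Omega\bigl(\ln(C_\eps V),\,\ln(C_\eps VN/k)\bigr).
\]
Suppose that $Av=0$ and $\|v\|_1\le(1-2\eps)k/B$. Then there are priors $\Pi_+$ and $\Pi_-$ on $x$ such that $x_j=\pm v_j$ almost surely under $\Pi_\pm$, and $\Pi_\pm(\|x\|_0>k)\le1/(\eps^2k)$. The two induced laws of $y$ are at total variation distance at most
\begin{equation}\label{eq:tv}
\sqrt2\,\|A\|\,\|v\|_2\,B/\sqrt V.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a derivative inequality.} Let $\mathcal C$ be the standard Cauchy law, and put
\[
q=\eps k/N,\qquad \mu=(1-q)\delta_{\{0\}}+q\,\mathcal C,\qquad p=\mu*\phi,
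\]
where $\delta_{\{0\}}$ is the point mass at zero. Then $p\ge\phi/2$ and $p(h)\ge q/(C(1+h^2))$. Also $\mathcal C*\mathcal C\le2\mathcal C$, which gives $\mu*\mu\le2\mu$ and hence
\begin{equation}\label{eq:doubling}
p*\mu\le2p.
\end{equation}

Let $G$ be a real continuous function with compact support, and let $g=G*\phi$. Suppose that $\sup_\R|g|\le1$ and $\int G^2p\le V$. Since $|\phi(h-t-iu)|=e^{u^2/2}\phi(h-t)$, the Cauchy--Schwarz inequality gives
\[
|g(t+iu)|^2\le Ve^{u^2}\int\frac{\phi(h-t)^2}{p(h)}\,dh\le CVe^{u^2}\min\Bigl\{e^{t^2},\frac{1+t^2}{q}\Bigr\}.
\]
Put $\rho=1-\eps$ and $\tilde g(z)=g(\rho z)\sin(\rho z)/(\rho z)$. For $z=t+iu$ we have $|\sin z/z|^2\le Ce^{2|u|}/(1+t^2)$. Therefore $|\tilde g|\le1$ on $\R$, and
\[
|\tilde g(t+iu)|^2\le C_\eps Ve^{u^2}\min\{e^{t^2},N/k\}.
\]
This fixes $C_\eps$. As $\tilde g'(0)=\rho g'(0)$, we obtain $|g'(0)|\le B$. By homogeneity, every real continuous $G$ with compact support satisfies
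\[
|g'(0)|\le B\max\Bigl\{\sup_\R|g|,\ \|G\|_{L^2(p)}/\sqrt V\Bigr\}.
\]

\emph{Step 2: duality.} Extend the functional $(g,G)\mapsto g'(0)=-\int G\phi'$ to $C_0(\R)\oplus L^2(p)$ by the Hahn--Banach theorem. The Riesz representation theorems give a signed measure $\nu$ and a function $f\in L^2(p)$ such that
\begin{equation}\label{eq:dual}
\nu*\phi+\phi'=fp\quad\text{a.e.},\qquad |\nu|(\R)\le B,\qquad \int f^2p\le B^2/V.
\end{equation}
Since $p$ is even and $\phi'$ is odd, we may replace $\nu$ and $f$ by their odd parts. In particular, $\nu(\R)=0$.

\emph{Step 3: a path of priors.} For $t\in[-1,1]$, let $x_j=tv_j$ and let the other components be independent. For $l\ne j$, let $x_l$ have law $\mu*Q_{l,t}$, where $Q_{l,t}$ is the compound Poisson law with jump measure
\[
|v_l|\,|\nu|+tv_l\nu.
\]
This measure is non-negative, and its mass $|v_l||\nu|(\R)$ does not depend on $t$. The exponential series for $Q_{l,t}$ therefore gives $\partial_tQ_{l,t}=v_l\,\nu*Q_{l,t}$ in total variation norm. We take $\Pi_\pm$ to be the priors at $t=\pm1$.

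The number of non-zero components with $l\ne j$ is a sum of independent indicators. Its mean is at most $Nq+B\|v\|_1\le(1-\eps)k$. By Chebyshev's inequality, it reaches $k$ with probability at most $1/(\eps^2k)$.

\emph{Step 4: the information in one component.} Put $X_l=x_l-tv_l$. Then $X_j=0$, and $y=AX+\xi$ because $Av=0$. For $l\neq j$, let $\tilde Q_{l,t}$ be $Q_{l,t}$ translated by $-tv_l$. The variable $X_l+a_l^\top\xi$ has density $p_{l,t}=p*\tilde Q_{l,t}$. By (\ref{eq:dual}),
\[
\partial_tp_{l,t}=v_l\,(\nu*\phi+\phi')*\mu*\tilde Q_{l,t}=v_l\,(fp)*\mu*\tilde Q_{l,t}
\]
in $L^1$. The Cauchy--Schwarz inequality and (\ref{eq:doubling}) give
\[
(\partial_tp_{l,t})^2\le v_l^2\,\bigl[(f^2p)*\mu*\tilde Q_{l,t}\bigr]\cdot2p_{l,t}.
\]
Thus the score $S_l=(\partial_tp_{l,t}/p_{l,t})(X_l+a_l^\top\xi)$ has mean zero and variance at most $2v_l^2B^2/V$.

\emph{Step 5: all components together.} Let $F:\R^M\to[0,1]$ be measurable. Give each component $X_l$ its own parameter $t_l$. Then $\E F(AX+\xi)$ is continuously differentiable in these parameters, because $\E_\xi F(AX+\xi)$ is a smooth function of $X$ with bounded derivatives. For each $l\ne j$,
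\[
y=a_l\,(X_l+a_l^\top\xi)+\Bigl[\sum_{i\ne l}a_iX_i+(I-a_la_l^\top)\xi\Bigr].
\]
The bracket is independent of $X_l+a_l^\top\xi$, and its law does not involve $t_l$. Hence the partial derivative in $t_l$ is $\E[F(y)S_l]$, and
\[
\frac{d}{dt}\E F(y)=\E\Bigl[F(y)\sum_{l\ne j}S_l\Bigr].
\]
Given $\xi$, the scores are independent, and $\E[S_l|\xi]$ is a function of $a_l^\top\xi$. Lemma \ref{lem:tools}(a) and $\|A\|\ge1$ yield
\[
\Var\sum_lS_l=\sum_l\E\Var(S_l|\xi)+\Var\sum_l\E[S_l|\xi]\le\|A\|^2\sum_l\Var S_l\le\frac{2\|A\|^2\|v\|_2^2B^2}{V}.
\]
Since $\Var F(y)\le1/4$, integration over $t\in[-1,1]$ proves (\ref{eq:tv}).
\end{proof}

\subsubsection{Derivation of the lower bounds}

Suppose that $k\to\infty$ and that (\ref{eq:tv}) tends to zero. An estimator satisfying (\ref{eq:r}) with $r<v_j$ would be positive with probability at least $1-\alpha-o(1)$ under $\Pi_+$, and at most $\alpha+o(1)$ under $\Pi_-$. This is impossible for $\alpha<1/2$. Hence $r_j(A,k)\ge v_j$ for large $N$.

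\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $V=e^{(1+\eps)L_0}$. Then $VN/k=ke^{\eps L_0}\le e^{(1+\eps)L_1}$. For large $N$, Lemma \ref{lem:scalar} gives
\[
B\le\frac{\Omega((1+2\eps)L_0,(1+2\eps)L_1)}{1-\eps}=(1+o(1))\frac{\sqrt{1+2\eps}}{1-\eps}\,\Omega_N.
\]
Let $v$ be $(1-2\eps)k/B$ times a maximizer in (\ref{eq:eta}). Since $K=N^{o(1)}$, Lemma \ref{lem:tools}(b) applies. It bounds (\ref{eq:tv}) by $64K^{5/2}e^{-\eps L_0/2}$, which tends to zero. Thus $r_j(A,k)\ge(1-2\eps)\eta_jk/B$. Finally let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Assume $P_{jj}>0$, and take $V=(\|A\|^2k^2/N)^{1+\eps}$. Let $v$ be the positive multiple of $Pe_j$ with $\sqrt N\|v\|_2=(1-2\eps)k/B$. It satisfies the $\ell_1$ condition, and $v_j=\sqrt{P_{jj}}\,\|v\|_2$. The bound (\ref{eq:tv}) is at most $\sqrt2(\|A\|^2k^2/N)^{-\eps/2}\to0$. Lemma \ref{lem:scalar} gives $(1-\eps)^2B^2\le(4/\pi+o(1))\ln V$. Let $\eps\to0$.
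\end{proof}

The priors also constrain other procedures. Under either prior, any valid interval of random width contains both $v_j$ and $-v_j$ with probability at least $1-2\alpha-o(1)$. Moreover, translate both priors by $v_je_j$. Then any test of $x_j=0$ that has level $\alpha$ for all $k$-sparse signals has power at most $\alpha+o(1)$ at some $k$-sparse signal with $x_j=2v_j$.

\subsection{Nonlinear correction of the de-biased LASSO}

\subsubsection{General construction procedure}

Fix $\eps\in(0,1/4)$ and put $s=\sqrt{1+\eps^2}$. The procedure takes a vector $w\in\R^M$ and a function $\psi:\R\to\R$, both chosen below.

First, draw $\zeta\sim\mathcal N(0,I_M)$ and form $y'=y-\zeta/\eps$ and $y''=y+\eps\zeta$. These are independent observations of $Ax$, with noise variances $1+\eps^{-2}$ and $s^2$. Write $\xi''=y''-Ax$.

Second, solve the LASSO for $y'$ with $\lambda=4\sqrt{(1+\eps^{-2})\ln N}$. Let $\hat x$ keep the $k$ components of largest magnitude. If $\delta_{3k}\le1/10$, the $\ell_2$ error of the LASSO is at most $C\lambda\sqrt k$ with probability at least $1-1/N$, for every $k$-sparse $x$ \cite[Lemma 4.1 and Theorem 7.2]{BRT}. Truncation at most doubles this error. Thus, with the same probability,
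\begin{equation}\label{eq:pilot}
\|x-\hat x\|_2\le C_\eps\sqrt{k\ln N}.
\end{equation}

Third, compute the local fields $h=\hat x+A^\top(y''-A\hat x)$ and the vector $c=e_j-A^\top w$. The estimator is
\begin{equation}\label{eq:T}
T=\hat x_j+w^\top(y''-A\hat x)+\sum_{l=1}^Nc_l\bigl(\psi(h_l)-\hat x_l\bigr).
\end{equation}
The first two terms form a de-biased LASSO, whose remaining bias is $-c^\top(x-\hat x)$. The classical analysis bounds this bias by H\"older's inequality. The last term of (\ref{eq:T}) estimates and removes it.

\begin{lemma}\label{lem:bv}
Suppose that $\delta_{3k}\sqrt{\ln N}\to0$. Put $m(t)=\E\psi(t+sZ)$, and suppose that, for all real $t$,
\[
|m(t)-t|\le D,\qquad |m(t)|\le\Lambda\min\{|t|,|t|^3\},\qquad \Var\psi(t+sZ)\le V_1,
\]
where $\Lambda\ge1$. Suppose also that $\Var\psi(t+sZ)\le V_0$ for $|t|\le1$. Write $T-x_j=w^\top\xi''+\Delta$. For large $N$ and every $k$-sparse $x$, on the event (\ref{eq:pilot}),
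\begin{align}
|\E[\Delta|y']|&\le\|c\|_\infty\,k\,\bigl(D+C_\eps\Lambda\|A\|^2\delta_{3k}\ln^{3/2}N\bigr),\label{eq:bias}\\
\Var(\Delta|y')&\le\|A\|^2\|c\|_\infty^2\,(NV_0+2kV_1).\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Put $d=x-\hat x$ and $b=(A^\top A-I)d$. Direct substitution gives
\[
h=x+b+A^\top\xi'',\qquad \Delta=\sum_lc_l\bigl(\psi(h_l)-x_l\bigr).
\]
Let $S$ consist of $\supp x$ and the indices of the $k$ largest $|b_l|$. Then $|S|\le2k$ and $|S\cup\supp d|\le3k$. Hence
\[
\|b_S\|_2\le\delta_{3k}\|d\|_2\le\sqrt k\,b_*,\qquad b_*=C_\eps\delta_{3k}\sqrt{\ln N}.
\]
It follows that $\|b_S\|_1\le\sqrt2\,kb_*$, and that $|b_l|\le b_*\le1$ outside $S$. In addition,
$\|b\|_2\le\|A\|\|Ad\|_2+\|d\|_2\le3\|A\|\|d\|_2$.

The conditional mean of $\psi(h_l)-x_l$ is $m(x_l+b_l)-x_l$. Its absolute value is at most $D+|b_l|$ on $\supp x$, at most $\Lambda|b_l|$ on the rest of $S$, and at most $\Lambda b_*b_l^2$ outside $S$. Summing these bounds proves (\ref{eq:bias}).

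Outside $S$ we have $|x_l+b_l|\le1$. Lemma \ref{lem:tools}(a) now gives (\ref{eq:var}).
\end{proof}

\subsubsection{The correction above the threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Choose a minimizer $w$ in (\ref{eq:eta}) that lies in the range of $A$. Then
\begin{equation}\label{eq:w}
\|c\|_\infty=\eta_j,\qquad \|w\|_2\le K\|e_j-c\|_2\le K(1+\eta_j\sqrt N).
\end{equation}
Put $\rho=1-\eps$, so that $\rho s<1$. By Lemma \ref{lem:scalar} there is an odd $(\rho L_0,\rho L_1)$-admissible function $g$ with
\[
\omega:=\rho g'(0)=(1+o(1))\rho^{3/2}\Omega_N.
\]
Define
\begin{equation}\label{eq:psi}
G(t)=\E g\bigl(\rho(t+isZ')\bigr),\qquad \psi(t)=t-G(t)/\omega.
\end{equation}
The function $G$ is real, and (\ref{eq:adm}) gives $G^2\le C_\eps e^{\rho L_1}$. The law of $Z+iZ'$ is rotationally invariant, so the mean value property gives $\E G(t+sZ)=g(\rho t)$. Thus $m(t)=t-g(\rho t)/\omega$, and we may take $D=1/\omega$.

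We next bound the variances. The coefficient $\E[G(t+sZ)\mathrm{He}_n(Z)]$, where $\mathrm{He}_n$ is the monic Hermite polynomial, equals $(\rho s)^ng^{(n)}(\rho t)$. Let $W=(Z+iZ')/\sqrt2$. It has density $e^{-|z|^2}/\pi$ and moments $\E|W|^{2n}=n!$. Parseval's identity and (\ref{eq:adm}) give
\[
\E G(t+sZ)^2=\sum_{n\ge0}\frac{(\rho s)^{2n}g^{(n)}(\rho t)^2}{n!}=\E\bigl|g(\rho(t+sW))\bigr|^2\le e^{\rho L_0}\,\E e^{\rho^2|t+sW|^2}.
\]
For $|t|\le1$, the last expectation is at most $C_\eps$ because $\rho s<1$. Since $\omega^2=O(L_0)$, we may take $V_i=C_\eps e^{\rho L_i}/\omega^2$ for $i=0,1$.

To find $\Lambda$, note that an $(L,L')$-admissible function with $L'<\infty$ is bounded by $e^{L'}$ on the strip $|u|\le\sqrt{L'}$. The three-lines theorem therefore gives
\begin{equation}\label{eq:threelines}
|g(t+iu)|\le e^{\sqrt{L'}\,|u|}\qquad(|u|\le\sqrt{L'}).
\end{equation}
Cauchy's estimate on circles of radius $1/\sqrt{L'}$, with $L'=\rho L_1$, gives $|g'''|\le C\ln^{3/2}N$ on $\R$. The function $m$ is odd, $m'(0)=0$, and $|m(t)|\le2|t|$ for $|t|\ge1$. Hence we may take $\Lambda=C\ln^{3/2}N/\omega$.

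By regularity and the assumption on $k$,
\[
\|A\|^2\delta_{3k}\ln^3N\le CK^2\sqrt{k\ln^7N/N}\to0.
\]
We also have $Ne^{L_0}=ke^{L_1}=k^2$ and $L_0\le L_1$. Lemma \ref{lem:bv} thus gives
\[
|\E[\Delta|y']|\le(1+o(1))\frac{\eta_jk}{\omega},\qquad
\Var(\Delta|y')\le C_\eps Ke^{-\eps L_0}\Bigl(\frac{\eta_jk}{\omega}\Bigr)^2.
\]
Here $Ke^{-\eps L_0}\to0$. Since $\sqrt N=ke^{-L_0/2}$, (\ref{eq:w}) shows that $w^\top\xi''$ has standard deviation at most $2K+o(1)\eta_jk/\omega$. Chebyshev's inequality and (\ref{eq:pilot}) now yield
\[
r_j(A,k)\le(1+o(1))\,\eta_jk/\omega+O(K),
\]
where the constant in $O(K)$ depends only on $\alpha$. Let $\eps\to0$.
\end{proof}

A nearly optimal choice is elementary. The function $\sin(\sqrt{\rho L_0}\,z)$ is admissible, and for it (\ref{eq:psi}) becomes
\begin{equation}\label{eq:sine}
\psi(t)=t-e^{s^2\omega^2/2}\,\frac{\sin\omega t}{\omega},\qquad \omega=\rho^{3/2}\sqrt{\ln(k^2/N)}.
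\end{equation}
The same proof applies. As $\eps\to0$, the leading term of the width exceeds the optimum by the factor $\sqrt\Theta\le2/\sqrt\pi<1.13$. This version requires one LASSO fit, one linear program and $N$ evaluations of a sine.

\subsubsection{The correction below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For the signals $x=\theta e_j$, the statistic $a_j^\top y\sim\mathcal N(\theta,1)$ is sufficient. The minimax half-width in this normal location model is $\Phi^{-1}(1-\alpha/2)$. This proves the lower bound.

For the upper bound, we first find $w$ close to $a_j$ with $\|c\|_\infty=O(N^{-1/2})$. The vector $c^0=e_j-A^\top a_j$ satisfies $c^0_j=0$ and $\|c^0\|_2\le\|A\|$. Let $c^1$ keep its $n=\lfloor\eps'N\rfloor$ components of largest magnitude, where $\eps'>0$ is a small constant depending on $\eps$ and $K$. By (\ref{eq:regular}),
\[
\|c^1\|_2\le\delta_{n+1}\le\eps/2,\qquad \|c^0-c^1\|_\infty\le\|A\|/\sqrt n.
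\]
By (\ref{eq:kashin}), every $v$ satisfies $(c^1)^\top v\le\eps\|Av\|_2+16\eps K^2\|v\|_1/\sqrt N$. The right-hand side is the support function of a sum of two compact convex sets, so $c^1$ belongs to that sum. In other words, there is $w'$ with
\[
\|w'\|_2\le\eps,\qquad \|c^1-A^\top w'\|_\infty\le16\eps K^2/\sqrt N.
\]
Take $w=a_j+w'$. Then $\|w\|_2\le1+\eps$ and $\|c\|_\infty\le C_\eps/\sqrt N$, where constants may now depend on the bound for $K$.

For a constant $H>0$, put
\[
\psi(t)=\operatorname{sgn}(t)(|t|-H)_+-\mathbb P(s|Z|>H)\,e^{s^2/2}\sin t.
\]
Its mean function $m$ is odd, has $m'(0)=0$, and has bounded first and third derivatives. Moreover, $\psi$ is Lipschitz uniformly in $H$. Lemma \ref{lem:bv} therefore applies with $D=H+1$, with absolute constants $\Lambda$ and $V_1$, and with $V_0\to0$ as $H\to\infty$.

Since $k=o(\sqrt N)$, the bias (\ref{eq:bias}) tends to zero. For sufficiently large fixed $H$, the variance (\ref{eq:var}) is eventually below $\eps^4$. Thus $\mathbb P(|\Delta|>2\eps)\le\eps^2+o(1)$, uniformly in $x$. The term $w^\top\xi''$ is centred normal with standard deviation at most $s(1+\eps)$. Letting $\eps\to0$ completes the proof.
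\end{proof}

\section{Application to Matrix Ensembles}\label{sec:ens}

\subsection{Settings}

We now allow general $\sigma$ and column lengths, and put $a^2=N^{-1}\operatorname{Tr}A^\top A$. The matrix is drawn once and then held fixed, so that $r_j(A,k)$ and $\eta_j$ are random variables. The index $j$ is deterministic, and $M/N\to\gamma\in(0,1)$. We consider two classes.

\begin{enumerate}
\item \emph{Rotationally invariant ensembles.} The eigenvector matrix of $A^\top A$ is Haar distributed and independent of the eigenvalues. With probability tending to one, there are $M$ non-zero eigenvalues, all in a fixed compact subinterval of $(0,\infty)$. This covers the i.i.d.\ Gaussian, row-orthogonal and geometric ensembles of \cite{TK}.
\item \emph{The random DCT ensemble.} The rows of $A$ are a uniformly chosen set of $M$ rows of the orthogonal DCT matrix.
\end{enumerate}

Let $\kappa(\gamma)$ be the solution of
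\begin{equation}\label{eq:kappa}
\min_{\lambda\ge0}\Bigl\{\frac{\lambda^2}{\kappa^2}+\E(|Z|-\lambda)_+^2\Bigr\}=\gamma.
\end{equation}
The left-hand side decreases continuously and strictly from $1$ to $0$ as $\kappa$ runs over $(0,\infty)$, so the solution is unique. For example, $\kappa(1/2)\approx1.50$.

\subsection{Results}

\begin{theorem}\label{thm:ens}
For the rotationally invariant ensembles above, the following hold with $o(1)$ terms tending to zero in probability:
\begin{align*}
\frac a\sigma\,r_j(A,k)&=\Phi^{-1}(1-\alpha/2)+o(1)&&\text{if }k=o(\sqrt N),\\
\frac a\sigma\,r_j(A,k)&=(1+o(1))\,\frac{\kappa(\gamma)\,k}{\sqrt N\,\Omega_N}&&\text{if }\sqrt N\ll k\ll N/\ln^7N,\\
\frac a\sigma\,r_j(A,k)&\ge(1-o(1))\,\kappa(\gamma)\,\varrho\,\sqrt{N/\ln N}&&\text{if }k/N\to\varrho>0.
\end{align*}
For the random DCT ensemble, suppose that $N^{1/2+\eps}\le k\le N^{1-\eps}$ for a fixed $\eps>0$. Then
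\[
\frac a\sigma\,r_j(A,k)=(1+o(1))\,\frac{\eta_jk}{\Omega_N},\qquad \eta_j\ge(1-o(1))\sqrt{\frac{1-\gamma}{N}}.
\]
\end{theorem}

\begin{proof}
\emph{Regularity.} In the first class, condition on the eigenvalues. For a fixed unit vector $v$, concentration on the sphere gives
\[
\mathbb P\bigl(\bigl|\|Av\|_2^2/a^2-1\bigr|>t\bigr)\le2e^{-Nt^2/C}.
\]
On each support of size $n$, take a $1/4$-net of at most $9^n$ unit vectors. There are at most $(eN/n)^n$ supports. A union bound over the nets and over $n$ shows that $A/a$ satisfies (\ref{eq:regular}) with a constant $K$, with probability tending to one.

For the DCT we use the theorem of Rudelson and Vershynin \cite{RV}. Suppose that the rows of an orthogonal matrix with entries $O(N^{-1/2})$ are kept independently with probability $M/N\asymp1$ and are multiplied by $\sqrt{N/M}$. Then, for each $n$, we have $\delta_n\le(\ln N)^C\sqrt{n/N}$ with probability $1-O(N^{-3})$. Exactly $M$ rows are kept with probability at least $1/(N+1)$. Conditioning on this event and taking a union bound over $n$ gives (\ref{eq:regular}) with $K=(\ln N)^{O(1)}$.

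In both classes $\delta_1\to0$ for $A/a$. Normalizing its columns replaces $\delta_n$ by at most $(\delta_n+\delta_1)/(1-\delta_1)\le4\delta_n$. It changes $x_j$, $\eta_j$ and the non-zero singular values by factors $1+o(1)$. Hence Theorem \ref{thm:main} applies.

For the DCT, taking $v$ proportional to $Pe_j$ in (\ref{eq:eta}) gives $\eta_j\ge\sqrt{P_{jj}/N}$. Here $P_{jj}=1-\|a_j\|_2^2\to1-\gamma$. The term $O(K)$ is then negligible, which proves the last assertion.

\emph{The limit of $\eta_j$.} It remains to show that $\sqrt N\eta_j\to\kappa(\gamma)$ in the first class. There $\ker A$ is a uniformly distributed subspace of codimension $M$. For fixed $\kappa>0$, we have $\eta_j\ge\kappa/\sqrt N$ exactly when $\ker A$ contains a non-zero point of the cone
\[
\mathcal K=\Bigl\{v:\ \sum_{l\ne j}|v_l|\le\ell\,v_j\Bigr\},\qquad \ell=\sqrt N/\kappa-1.
\]
Let $\dim_*\mathcal K$ be the expected squared distance of a standard normal vector $(Z_1,\dots,Z_N)$ from the polar cone. By \cite[Theorem I]{ALMT}, the probability of a non-trivial intersection tends to $1$ if $(\dim_*\mathcal K-M)/\sqrt N\to+\infty$, and to $0$ if this ratio tends to $-\infty$.

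The polar cone is $\{z:\ \ell\max_{l\ne j}|z_l|\le-z_j\}$. Therefore
\[
\frac{\dim_*\mathcal K}{N}=\frac1N\,\E\min_{\lambda\ge0}\Bigl\{(Z_j+\ell\lambda)^2+\sum_{l\ne j}(|Z_l|-\lambda)_+^2\Bigr\}.
\]
After division by $N$, the objective is convex in $\lambda$ and converges pointwise in probability to the coercive function in (\ref{eq:kappa}). Its minimum therefore converges as well. That minimum is at most $N^{-1}\sum_lZ_l^2$, so the expectations converge. Taking $\kappa$ on either side of $\kappa(\gamma)$ proves the claim.

For $k/N\to\varrho>0$ we have $L_1/L_0\to1$ and $\Omega_N\sim\sqrt{\ln N}$. All three assertions now follow from Theorem \ref{thm:main}.
\end{proof}

In the first two regimes, the spectrum of a rotationally invariant matrix affects the optimal width only through its mean $a^2$ and its rank. In contrast, the ensemble-averaged width in \cite{TK} depends on the spectrum through its Stieltjes transform.

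Theorem \ref{thm:main} also gives the constant in the location problem of \cite{KG} with unit noise variance. Take $A=(M^{-1/2}\mathbf 1,\,I_M)$, so that the common mean is $x_1/\sqrt M$. This matrix has $\delta_n=\sqrt{(n-1)/M}$, singular values at least $1$, and $\eta_1=1/(1+\sqrt M)$. The class with at most $k$ shifted observations lies between the $k$-sparse and the $(k+1)$-sparse classes. For $\sqrt M\ll k\ll M/\ln^7M$, the optimal half-width for the common mean is therefore $(1+o(1))k/(M\Omega_N)$, where $N=M+1$.

\section{Summary}\label{sec:sum}

We determined the shortest fixed-width confidence interval that is valid for all $k$-sparse signals and a given regular matrix, when $k$ and the noise variance are known. For well-conditioned rotationally invariant ensembles, the oracle width is attainable for all $k=o(\sqrt N)$. For $\sqrt N\ll k\ll N/\ln^7N$, the half-width is asymptotic to $\eta_jk/\Omega_N$ in noise units. The factor $\eta_j$ describes the kernel of the matrix, and $\Omega_N$ comes from a scalar extremal problem. A nonlinear correction of the de-biased LASSO attains this width, and the explicit correction (\ref{eq:sine}) asymptotically comes within $13\%$ of it. At linear sparsity, the lower bound rules out intervals of bounded width.

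We have not proved a matching upper bound at linear sparsity. Other open questions are the constant in the window $k\asymp\sqrt N$, a closed form for $\Theta$ between its endpoints, and whether $\sqrt N\eta_j\to\kappa(\gamma)$ for the DCT ensemble.

\appendix
\section{Analysis of the Extremal Problem}\label{app}

We prove Lemma \ref{lem:scalar}. We use Bernstein's inequality \cite[Chapter 11]{Boas} in the following form: an entire function with $|f(z)|\le e^{|\operatorname{Im}z|}$ satisfies $|f'(0)|\le1$.

\subsection{Elementary bounds}

Let $L\le L'$. The function $\sin(\sqrt L\,z)$ is admissible because $2\sqrt L|u|\le L+u^2$. Hence $\Omega(L,L')^2\ge L$.

For finite $L'\to\infty$, (\ref{eq:threelines}) shows that the functions $g(z/\sqrt{L'})$, with $g$ admissible, are locally bounded. Every locally uniform limit is bounded by $e^{|\operatorname{Im}z|}$. Montel's theorem and Bernstein's inequality give
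\begin{equation}\label{eq:elem}
L\le\Omega(L,L')^2\le(1+o(1))L'.
\end{equation}

\subsection{The upper bound $4/\pi$}

Let $g$ be $(L,\infty)$-admissible, and put $\omega=2\sqrt{L/\pi}$. Define
\[
\mathcal D=\bigl\{t+iu:\ 0<u<\sqrt{t^2+\omega^2/2}\bigr\},\qquad U(z)=\operatorname{Im}\int_0^z\sqrt{\omega^2+\zeta^2}\,d\zeta.
\]
On $\overline{\mathcal D}$ we have $\operatorname{Re}(\omega^2+z^2)\ge\omega^2/2$, and we use the principal root. The function $U$ is harmonic, vanishes on $\R$, and increases with $u$. In particular, $U\ge0$.

On the upper boundary, $z^2+\bar z^2=-\omega^2$. There $\sqrt{\omega^2+z^2}=i\bar z$, so $dU=\operatorname{Re}(\bar z\,dz)=d|z|^2/2$. At the vertex $z=i\omega/\sqrt2$, direct integration gives $U=\omega^2/4+\pi\omega^2/8$. Consequently
\[
U(z)=(|z|^2+L)/2\quad\text{on the upper boundary}.
\]
By (\ref{eq:adm}), the subharmonic function $\ln|g|-U$ is non-positive on $\partial\mathcal D$. Inside $\mathcal D$ it is at most $(|z|^2+L)/2$.

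For large $z\in\mathcal D$ we have $\pi/4-o(1)\le|\arg(-iz)|\le\pi/2$. The harmonic function $Y(z)=-\operatorname{Re}(-iz)^{5/2}$ is therefore bounded below on $\mathcal D$, and it exceeds a positive multiple of $|z|^{5/2}$ at infinity. Apply the maximum principle to $\ln|g|-U-\eps(Y-\inf_{\mathcal D}Y)$ and let $\eps\to0$. This gives $|g|\le e^U$ on $\mathcal D$. The reflected bound holds below the real axis.

As $L\to\infty$, we have $U(z/\omega)\to\operatorname{Im}z$ uniformly on bounded subsets of the closed upper half-plane. Montel's theorem and Bernstein's inequality, applied to $g(z/\omega)$, yield
\begin{equation}\label{eq:fourpi}
\Omega(L,\infty)^2\le(4/\pi+o(1))L.
\end{equation}

\subsection{Existence of the limit}

Let $g$ be odd and $(L,L')$-admissible. Let $T_n$ be the Chebyshev polynomial of odd degree $n$. It satisfies $|T_n|\le1$ on $[-1,1]$, $|T_n'(0)|=n$, and
\[
|T_n(\zeta)|\le\bigl((1+\sqrt2)\max\{1,|\zeta|\}\bigr)^n.
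\]
Since $1+\sqrt2<e$, the functions $\pm T_n(g(z/\sqrt n))$ are $(n(L+2),n(L'+2))$-admissible. Hence
\begin{equation}\label{eq:super}
\Omega\bigl(n(L+2),n(L'+2)\bigr)^2\ge n\,\Omega(L,L')^2.
\end{equation}

For $b,b'\in(0,\infty)$, let
\[
E(b,b')=\sup_{L_*>2/\min\{b,b'\}}\frac{\Omega(bL_*-2,\,b'L_*-2)^2}{L_*}.
\]
Fix $L_*$, and let $n$ be the largest odd integer with $nL_*\le L$. Monotonicity and (\ref{eq:super}) give $\Omega(bL,b'L)^2\ge n\,\Omega(bL_*-2,b'L_*-2)^2$. Conversely, taking $L_*=L+2/\min\{b,b'\}$ gives $\Omega(bL,b'L)^2\le L_*E(b,b')$. Therefore
\[
\lim_{L\to\infty}\Omega(bL,b'L)^2/L=E(b,b').
\]
This limit is finite by (\ref{eq:fourpi}). It is non-decreasing in each argument and homogeneous of degree one, so it is continuous.

Put $\Theta(\tau)=E(1,\tau)$ for $1\le\tau<\infty$. By (\ref{eq:elem}) and (\ref{eq:fourpi}), $\Theta(1)=1$ and $\Theta\le4/\pi$. By monotonicity and continuity, $\Omega(L,L')^2/L\to\Theta(\tau)$ whenever $L\to\infty$ and $L'/L\to\tau<\infty$. The definition of $E$ also gives
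\begin{equation}\label{eq:supTheta}
\sup_{\tau<\infty}\Theta(\tau)\ge\frac{\Omega(L,L')^2}{L+2}\qquad\text{for all finite }L,L'.
\end{equation}

\subsection{Attainment of $4/\pi$}

For $\omega\ge2$, let $g_0$ be the entire solution of Weber's equation
\[
g_0''+(\omega^2+z^2)g_0=0,\qquad g_0(0)=0,\quad g_0'(0)=\omega.
\]
On $\R$, the quantity $g_0^2+(g_0')^2/(\omega^2+t^2)$ is non-increasing in $|t|$ and equals $1$ at zero. Thus $|g_0|\le1$ on $\R$.

Put $\chi(\theta)=(1-\theta^2)^{-1/4}\bigl((1+\theta)/(1-\theta)\bigr)^{i\omega^2/4}$. Then
\begin{equation}\label{eq:weber}
g_0(z)=\frac\omega I\int_{-1}^1ze^{i\theta z^2/2}\chi(\theta)\,d\theta,\qquad
I=\int_{-1}^1\chi=\frac{\sqrt2\,|\Gamma(\frac34+\frac{i\omega^2}4)|^2}{\Gamma(\frac32)}.
\end{equation}
Indeed, the right-hand side has the correct initial values. The differential equation follows by integration by parts from the identity $(\omega^2+3i\theta)\chi+2i((1-\theta^2)\chi)'=0$.

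Stirling's formula gives $I=\exp(-\pi\omega^2/4+O(\ln\omega))$. Move the contour in (\ref{eq:weber}) to the upper unit semicircle. There $(1+\theta)/(1-\theta)$ has argument $\pi/2$, so $|\chi|=|1-\theta^2|^{-1/4}e^{-\pi\omega^2/8}$. It follows that
\[
|g_0(z)|\le|z|\exp\bigl(|z|^2/2+\pi\omega^2/8+O(\ln\omega)\bigr).
\]
Fix $\eps\in(0,1/4)$, and put $\rho=1-\eps$ and $g_1(z)=g_0(\rho z)e^{-\eps z^2/2}$. Since $\rho^2+\eps<1$,
\begin{equation}\label{eq:g1}
\sup_\R|g_1|\le1,\qquad g_1'(0)=\rho\omega,\qquad |g_1(z)|^2\le\exp\bigl(|z|^2+\pi\omega^2/4+C_\eps\ln\omega\bigr).
\end{equation}

It remains to make $L'$ finite. Let $\mathcal X$ be the Banach space of entire functions with norm
\[
\|f\|_{\mathcal X}=\sup_\R|f|+\sup_{z\in\mathbb C}|f(z)|e^{-|z|^2/2}.
\]
Let $\mathcal Y$ be the subspace on which $\sup_{t,u}|f(t+iu)|e^{-u^2/2}$ is finite. The map $\lambda\mapsto f_\lambda$, where $f_\lambda(z)=ze^{-\lambda z^2/2}$, is holomorphic from the half-disc $\{\operatorname{Re}\lambda>0,\ |\lambda|<1\}$ into $\mathcal X$. For real $\lambda\in(0,1)$ we have $f_\lambda\in\mathcal Y$. By the identity theorem, a continuous functional that vanishes on $\mathcal Y$ vanishes on every $f_\lambda$ in the half-disc. Hence all these functions lie in $\overline{\mathcal Y}$.

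By (\ref{eq:weber}), $g_1$ is an integral of the functions $f_{\eps-i\theta\rho^2}$, $\theta\in[-1,1]$, against an integrable weight. Thus $g_1\in\overline{\mathcal Y}$. Approximate $g_1$ by $f\in\mathcal Y$. Replacing $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$, we may assume that $f$ is real on $\R$. By (\ref{eq:g1}), the function $f/(1+\|f-g_1\|_{\mathcal X})$ is $(L,L')$-admissible with $L=\pi\omega^2/4+C_\eps\ln\omega$ and some finite $L'$. Its derivative at zero can be made arbitrarily close to $\rho\omega$.

Insert this into (\ref{eq:supTheta}), and let $\omega\to\infty$ and then $\eps\to0$. We obtain $\sup_\tau\Theta(\tau)=4/\pi$, so the value $\Theta(\infty)=4/\pi$ extends $\Theta$ continuously. If $L\to\infty$ and $L'/L\to\infty$, monotonicity and (\ref{eq:fourpi}) now give $\Omega(L,L')^2/L\to4/\pi$. Uniformity follows from the compactness of $[1,\infty]$. This proves Lemma \ref{lem:scalar}. \qed

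\end{document}
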